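# The Spectral Bias of Deep Networks with Smooth Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

For ReLU networks, the eigenvalues of the Neural Tangent Kernel (NTK) on the sphere decay at the same rate at every depth, so deep and shallow networks have the same reproducing kernel Hilbert space (RKHS). For the smooth activations in common use, neither the RKHS nor its dependence on depth has been determined. We determine both, by reading a deep kernel as a mixture of the product kernels that arise in polynomial networks. For tanh, sigmoid, softplus, SiLU and Mish, the eigenvalue at frequency $k$ has exact order $k^{\gamma}\exp(-c_Lk^{2/3})$ at depth $L$, with explicit $\gamma$ and $c_L$. Under a stationary initialization, depth enlarges the RKHS if and only if the network is in the chaotic phase. For GELU, every added layer enlarges it. For continuous activations with finitely many kinks, wherever they lie, no layer does.

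## 1 Introduction

A wide network trained by gradient descent fits each spherical harmonic at a speed set by the corresponding eigenvalue of its NTK [1, 2]. The decay of these eigenvalues measures the spectral bias of the network and determines its RKHS. For ReLU, the decay does not depend on depth [3, 4], which is often taken to show that kernel theory cannot detect a benefit of depth.

Many networks use smooth activations instead. The most general classification, by Holzmüller and Schölpple [5], shows that the RKHS then contains all polynomials and lies in every Sobolev space. This does not tell whether two depths, or two activations, give the same space. Murray et al. [6] bound the Taylor coefficients of the shallow tanh NTK from above and point out the difficulty of deeper networks. To our knowledge, the order of the eigenvalues was unknown even for one hidden tanh layer.

Our approach comes from the study of polynomial networks by Choraria et al. [7]. They observe that a multiplicative layer multiplies kernels. The expansion of such a product has nonnegative terms, so an eigenvalue can be bounded below by isolating a dominant term. We apply this idea to depth. A smooth layer is a mixture of products with every number of factors, and a high degree can come either from one factor of high degree or from many typical factors. We show that these two contributions account for the whole spectrum up to a constant. Our contributions are the following.

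1. For activations governed by complex poles, including tanh, sigmoid, softplus, SiLU and Mish, we find the eigenvalues up to constant factors at every depth. The RKHS undergoes a transition exactly at the edge of chaos, and we also resolve the critical case.
2. For GELU and Gaussian activations, we find the eigenvalues up to constant factors and obtain a strict depth hierarchy for all positive initialization variances.
3. For continuous activations with kinks at arbitrary points, we show that the RKHS is a Sobolev space independent of depth. For such activations in networks with random biases, this proves a conjecture in [5].

All three results also cover gated layers, such as SwiGLU, and the neural network Gaussian process (NNGP) kernel.

## 2 Related Work

**Spectra of neural kernels**: Sharp rates at all depths are known for ReLU [3, 4], for its powers [8], and for activations that are non-smooth at the origin and smooth elsewhere [5]. Depth is known to matter for polynomial activations, and for the NNGP kernel of discontinuous ones [3, 5]. For one hidden layer, [6] gives an upper bound on the Taylor coefficients for tanh and their exact order for the Gaussian activation. Scetbon and Harchaoui [9] place the eigenvalues of a kernel with coefficients of order $r^n$ between multiples of $(r/4)^k$ and $r^k$. Takhanov [10] reports that the tanh and sigmoid spectra look exponential numerically, but regards the evidence as inconclusive.

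**Order and chaos**: The ordered and chaotic phases were introduced to describe how correlations propagate through random networks [11, 12]. Liang and Tran-Bach [13] interpret compositional kernels as generating functions of branching processes, and we use their interpretation. Di Lillo et al. [14] find three corresponding regimes for the moments of the NNGP spectrum as depth tends to infinity. These results do not identify the RKHS at a given depth.

**Tools**: The link between complex singularities and Hermite coefficients goes back to Hille [15] and Boyd [16]. Our estimate for random sums uses classical truncation arguments [17], and related tail asymptotics appear in [18, 19]. Singularity analysis [20] was applied to the ReLU NTK in [4].

## 3 Analysis of Deep Networks in the NTK Regime

We first define the networks and their kernels, then sort the activations by their singularities and state the spectrum for each class.

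**Notation**: Inputs lie on $\mathbb S^d\subset\mathbb R^{d+1}$, $d\ge1$, and $t=\langle\boldsymbol x,\boldsymbol x'\rangle$. The Hadamard product is written $*$. We write $A\lesssim B$ if $A\le CB$, and $A\asymp B$ if also $B\lesssim A$. Constants may depend on $d$ and on the network, but not on the frequency or other running variables.

### 3.1 Network Formulation

Fix an activation $\varphi$, variances $v,\sigma_w^2,\sigma_b^2>0$, and integers $a\ge1$, $b\ge0$. Each of the $L$ hidden layers has width $m$ and multiplies $a$ nonlinear branches with $b$ linear ones:

$$\boldsymbol h^{0}_j=\sqrt v\,\boldsymbol W^0_j\boldsymbol x+\sigma_b\boldsymbol b^0_j,\qquad \boldsymbol h^{\ell}_j=\frac{\sigma_w}{\sqrt m}\boldsymbol W^\ell_j\boldsymbol x^{\ell}+\sigma_b\boldsymbol b^\ell_j,$$

$$\boldsymbol x^{\ell}=\varphi(\boldsymbol h^{\ell-1}_1)*\cdots*\varphi(\boldsymbol h^{\ell-1}_a)*\boldsymbol h^{\ell-1}_{a+1}*\cdots*\boldsymbol h^{\ell-1}_{a+b}.$$

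The parameters are independent standard Gaussians at initialization, and the output is one coordinate of $\boldsymbol h^L_1$. The standard network, our main case, is $(a,b)=(1,0)$. Gated linear units [21] are $(1,1)$, and the multiplicative layer of [7] is $(2,0)$.

### 3.2 The Neural Tangent Kernel

Let $D_q(z)=\mathbb E[\varphi(U)\varphi(U')]$, where $U,U'$ are centered and jointly Gaussian with variances $q$ and covariance $z$. The infinite-width NNGP kernel $\Sigma_L$ and NTK $\Theta_L$ follow the usual recursion [1, 22], which we take as their definition. Start from $\Sigma_0(t)=\Theta_0(t)=\sigma_b^2+vt$, and set $q_\ell=\Sigma_\ell(1)$ and

$$F_\ell(z)=\sigma_b^2+\sigma_w^2z^bD_{q_{\ell-1}}(z)^a,\qquad \Sigma_\ell=F_\ell(\Sigma_{\ell-1}),\qquad \Theta_\ell=\Sigma_\ell+\Theta_{\ell-1}\,F_\ell'(\Sigma_{\ell-1}).\tag{1}$$

Define

$$\chi_\ell=F_\ell'(q_{\ell-1}),\qquad g_\ell=\Sigma_\ell'(1)=v\chi_1\cdots\chi_\ell,\qquad G_L=\max_{0\le\ell<L}g_\ell.\tag{2}$$

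Thus $g_\ell$ is the variance of a unit tangential derivative of the Gaussian process with covariance $\Sigma_\ell$. For the standard network, $\chi_\ell=\sigma_w^2\,\mathbb E\,\varphi'(\sqrt{q_{\ell-1}}Z)^2$ with $Z\sim\mathcal N(0,1)$.

The initialization is *stationary* if $q_1=q_0$. All $\chi_\ell$ then equal a single number $\chi$. The cases $\chi<1$, $\chi=1$ and $\chi>1$ are the ordered phase, the edge of chaos and the chaotic phase [11, 12].

### 3.3 Activation Functions

**Definition 1.** A smooth $\varphi:\mathbb R\to\mathbb R$ has *pole type* $(\omega,p)$, with $\omega>0$ and $p\ge1$, if the following hold for some $\omega'>\omega$:

- $\varphi''$ extends meromorphically to a neighborhood of the strip $|\operatorname{Im}z|\le\omega'$, and is $O(|z|^{-2})$ at infinity in the strip;
- its poles in the strip all satisfy $|\operatorname{Im}z|=\omega$, and their largest order is $p$.

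The table gives examples. In the last row $\varphi''$ is rational. In the others it decays exponentially along horizontal strips.

| Activation | $\varphi(x)$ | Nearest poles of $\varphi''$ | $\omega$ | $p$ |
|---|---|---|---|---|
| tanh | $\tanh x$ | $\pm i\pi/2$ | $\pi/2$ | 3 |
| sigmoid | $1/(1+e^{-x})$ | $\pm i\pi$ | $\pi$ | 3 |
| SiLU | $x/(1+e^{-x})$ | $\pm i\pi$ | $\pi$ | 3 |
| softplus | $\log(1+e^x)$ | $\pm i\pi$ | $\pi$ | 2 |
| Mish | $x\tanh\log(1+e^x)$ | $\frac12\log2\pm\frac{3\pi i}4$ | $3\pi/4$ | 3 |
| arctan | $\arctan x$ | $\pm i$ | 1 | 2 |

**Definition 2.** A continuous $\varphi$ has *kink type* $s\ge1$ if finitely many points cut $\mathbb R$ into closed intervals on which $\varphi$ is smooth with polynomially bounded derivatives, and $s$ is the lowest order of a derivative with a jump.

Hard tanh, ReLU6 and hard-swish have kink type 1.

### 3.4 Spectral Analysis

Under the uniform probability measure, a dot-product kernel $K$ acts on spherical harmonics of degree $k$ as multiplication by an eigenvalue $\mu_k(K)$. If all eigenvalues are positive, its RKHS is

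$$\mathcal H(K)=\Big\{f:\ \sum_{k\ge0}\|f_k\|_{L^2}^2/\mu_k(K)<\infty\Big\},$$

where $f_k$ is the degree-$k$ component of $f$. Hence $\mathcal H(K)\subseteq\mathcal H(K')$ exactly when $\mu_k(K)\lesssim\mu_k(K')$. Identifying the space therefore requires the eigenvalues up to constant factors.

Write $\mathcal H_L=\mathcal H(\Theta_L)$, and let $\mathcal H_1[G]$ be the space $\mathcal H_1$ with the input variance $v$ replaced by $G$. The previous general result is qualitative.

**Proposition 1** ([5]). *Consider the standard network with a smooth non-polynomial $\varphi$ whose derivatives are polynomially bounded. Then $\mu_k(\Theta_L)$ is positive and decays faster than every power of $k$.*

Our main theorem gives the exact order.

**Theorem 1.** *Let $\varphi$ have pole type $(\omega,p)$ and let $L\ge1$. All eigenvalues of $\Theta_L$ and $\Sigma_L$ are positive, and for $k\ge1$,*

$$\mu_k(\Theta_L)\asymp k^{(4p-7-2d)/3}\exp\left(-\frac32\Big(\frac{4\omega^2k^2}{G_L}\Big)^{1/3}\right),\qquad \mu_k(\Sigma_L)\asymp k^{-4/3}\mu_k(\Theta_L).$$

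Comparing these rates across depths gives the following. In the stationary case, $G_L=v\max(1,\chi)^{L-1}$.

**Corollary 1.** *For pole type, $\mathcal H_L=\mathcal H_1[G_L]$ with equivalent norms. Moreover $\mathcal H_L\subseteq\mathcal H_{L+1}$, with strict inclusion exactly when $g_L>G_L$. Under a stationary initialization,*

$$\mathcal H_1=\mathcal H_2=\mathcal H_3=\cdots\ \text{ if }\chi\le1,\qquad \mathcal H_1\subsetneq\mathcal H_2\subsetneq\mathcal H_3\subsetneq\cdots\ \text{ if }\chi>1.$$

Theorem 1 is proved in Appendix C. The idea is to expand $\Sigma_\ell$ in powers of $\Sigma_{\ell-1}$ and follow the total weight of the monomials $t^n$ with $n\ge x$. Terms with one factor of high degree contribute about $\exp(-2\omega\sqrt{x/G_{\ell-1}})$. Terms with many typical factors contribute about $\exp(-2\omega\sqrt{x/g_{\ell-1}})$. The larger contribution dominates, which explains the maximum in (2).

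**Remark 1** All three phases occur for the standard tanh network. Fix $q>0$ and $U\sim\mathcal N(0,q)$. The choice $\sigma_w^2=\chi/\mathbb E\varphi'(U)^2$, $v=\sigma_w^2\mathbb E\varphi(U)^2$, $\sigma_b^2=q-v$ is stationary. It is admissible whenever $0<\chi<q\,\mathbb E\varphi'(U)^2/\mathbb E\varphi(U)^2$, and this bound exceeds 1 by the strict Gaussian Poincaré inequality.

**Remark 2** For a standard network with odd $\varphi$ and $\sigma_b=0$, both kernels are odd. The even eigenvalues vanish, and the same proof gives the rates of Theorem 1 for odd $k$.

GELU, $\varphi(x)=x\,\mathbb P(Z\le x)$, is entire and behaves differently.

**Theorem 2.** *Let $\varphi$ be GELU, with $\tau=1$, or let $\varphi(x)=e^{-x^2/(2\tau)}$ with $\tau>0$. The equation $\Sigma_{L-1}(\rho)=q_{L-1}+\tau$ has a unique solution $\rho_L>1$ within the disc of convergence of $\Sigma_{L-1}$, and $\rho_1>\rho_2>\cdots$. All eigenvalues are positive, and for $k\ge1$,*

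$$\mu_k(\Theta_L)\asymp k^{(a+1-d)/2}\Big(\rho_L+\sqrt{\rho_L^2-1}\Big)^{-k},\qquad \mu_k(\Sigma_L)\asymp k^{-1}\mu_k(\Theta_L).$$

*Consequently $\mathcal H_L=\mathcal H_1[\tau/(\rho_L-1)]$ and $\mathcal H_1\subsetneq\mathcal H_2\subsetneq\cdots$.*

**Remark 3** Although GELU and SiLU have similar graphs, the RKHS of a GELU network of any depth is strictly contained in that of a SiLU network with one hidden layer.

**Theorem 3.** *Let $\varphi$ have kink type $s$ and let $L\ge1$. All eigenvalues are positive, $\mu_k(\Theta_L)\asymp k^{-d-2s+1}$, and $\mu_k(\Sigma_L)\asymp k^{-d-2s-1}$. Thus $\mathcal H_L$ is the Sobolev space $H^{s+(d-1)/2}(\mathbb S^d)$ at every depth.*

For standard networks with a single kink at the origin, Theorem 3 is due to [5], where the extension to other locations is conjectured.

**Remark 4** We use the product method of [7] but not the lower bound $k^{-d/2-2}$ stated there. For the eigenvalues defined here, that bound cannot hold when $d\ge4$, because a finite trace requires $\sum_kk^{d-1}\mu_k<\infty$.

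## 4 Consequences for Learning

Throughout this section $\varphi$ has pole type $(\omega,p)$.

### 4.1 Learning Spherical Harmonics

Under population gradient flow with kernel $\Theta_L$, the degree-$k$ residual at time $T$ is multiplied by $e^{-\mu_k(\Theta_L)T}$. It halves at time $T_L(k)=\log2/\mu_k(\Theta_L)$. Taking logarithms in Theorem 1 gives the next statement.

**Corollary 2.** *As $k\to\infty$, $\log T_L(k)/\log T_1(k)\to(v/G_L)^{1/3}$. Under a stationary initialization, $T_L(k)\asymp T_1(k)$ if $\chi\le1$, while*

$$T_L(k)=T_1(k)^{\chi^{-(L-1)/3}+o(1)}\quad\text{if }\chi>1.$$

In the chaotic phase, depth therefore reduces the training time to a fractional power of its shallow value. Rescaling the learning rate by a constant does not affect this exponent.

### 4.2 Effective Dimension

Let $N(d,k)$ be the dimension of the degree-$k$ harmonics. The effective dimension of ridge regression with kernel $\Theta_L$ is $\mathrm{df}_L(\lambda)=\sum_kN(d,k)\mu_k/(\mu_k+\lambda)$.

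**Corollary 3.** *As $\lambda\to0$,*

$$\mathrm{df}_L(\lambda)\sim\frac{2}{d!}\,k_\lambda^d,\qquad k_\lambda=\frac{\sqrt{G_L}}{2\omega}\Big(\frac23\log\frac1\lambda\Big)^{3/2}.$$

*Proof.* Fix $0<\varepsilon<1$. By Theorem 1, $\mu_k/\lambda\to\infty$ uniformly over $k\le(1-\varepsilon)k_\lambda$, and $\sum_{k\ge(1+\varepsilon)k_\lambda}N(d,k)\mu_k=o(\lambda)$. Now use $\sum_{k\le n}N(d,k)\sim2n^d/d!$ and let $\varepsilon\to0$. ∎

## 5 Discussion

For each activation class considered, a deep network has the RKHS of a shallow one with suitably rescaled input weights. The singularities of the activation decide whether this rescaling changes the space. It never does for kinks, and it always does for GELU. For poles it does exactly when some hidden layer receives preactivations with larger derivative variance than the first layer does.

Our estimates concern fixed depth and dimension at infinite width, and they do not specify the frequency at which the asymptotic rate becomes visible. Estimates uniform in $L$ and $d$ remain open. We have also not treated other entire activations, such as erf and sine.

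# Appendix

## A A Primer on Products of Kernels

### A.1 Degrees

Let $\mathrm{He}_n$ be the probabilists' Hermite polynomials. Mehler's formula [23] gives

$$D_q(qt)=\sum_{n\ge0}\alpha_n(\varphi)^2t^n,\qquad \alpha_n(f)=\frac{\mathbb E[f(\sqrt qZ)\mathrm{He}_n(Z)]}{\sqrt{n!}}.\tag{3}$$

So every function in (1) has nonnegative Taylor coefficients.

For such a series $K(t)=\sum_nK_nt^n$ with $0<K(1)<\infty$, define its *tail* $T_K(x)=\sum_{n\ge x}K_n$. For $\epsilon\in\{0,1\}$, let $T^\epsilon_K(x)$ be the same sum restricted to $n\equiv\epsilon\pmod 2$. The *degree* of $K$ is a random variable equal to $n$ with probability $K_n/K(1)$. Its mean is $K'(1)/K(1)$.

The degree of a product is the sum of independent degrees of the factors. Consequently the degree of $F\circ K$ is $X_1+\dots+X_N$, where the $X_i$ are copies of the degree of $K$, $N$ is the degree of $t\mapsto F(K(1)t)$, and all are independent.

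For $\beta\in\mathbb R$ and $c>0$, put $w_{\beta,c}(x)=(1+x)^\beta e^{-c\sqrt x}$.

### A.2 From Degrees to Eigenvalues

Let $\pi_{n,k}$ be the probability that a simple random walk is at $k$ after $n$ steps. It equals $2^{-n}\binom n{(n+k)/2}$ if $n\ge k$ and $n\equiv k\pmod2$, and is zero otherwise. The eigenvalue formula of [24], also recalled in [9], reads in our normalization

$$\mu_k(K)=\sum_nK_n\,\pi_{n,k}\,\frac{\Gamma(\frac{d+1}2)\,\Gamma(\frac{n+k}2+1)}{\Gamma(\frac{n+k+d+1}2)}.$$

For $d=1$ this is the binomial expansion of $\cos^n$. In particular, $\mu_k(K)>0$ whenever $T_K^\epsilon(k)>0$ for $\epsilon\equiv k$. For $k\ge1$,

$$\mu_k(K)\asymp\sum_{n\ge k}K_n\,n^{-(d-1)/2}\pi_{n,k}.\tag{4}$$

Hoeffding's inequality and Stirling's formula give, respectively,

$$\pi_{n,k}\le e^{-k^2/(2n)},\qquad \pi_{n,k}\asymp n^{-1/2}e^{-k^2/(2n)+O(k^4/n^3)}\quad(k\le n/2,\ n\equiv k).\tag{5}$$

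**Lemma 1.** *The following hold as $k\to\infty$ with $k\equiv\epsilon\pmod 2$.*

*(i) If $T^\epsilon_K\asymp w_{\beta,c}$, then $\mu_k(K)\asymp k^{(4\beta+1-2d)/3}\exp(-\frac32(ck)^{2/3})$.*

*(ii) If $T_K^\epsilon(x)\asymp x^{-\alpha}$ with $\alpha>0$, then $\mu_k(K)\asymp k^{-d-2\alpha}$.*

*(iii) If $K_n\asymp n^\beta\rho^{-n}$ for large $n$, with $\rho>1$, then $\mu_k(K)\asymp k^{\beta-(d-1)/2}(\rho+\sqrt{\rho^2-1})^{-k}$.*

*Proof.* (i) As $u\to\infty$, $w_{\beta,c}((u+h)^2)/w_{\beta,c}(u^2)\to e^{-ch}$. Fixing $h$ large enough and subtracting two tails, we get for all large $u$

$$\sum_{u\le\sqrt n<u+h,\ n\equiv\epsilon}K_n\asymp u^{2\beta}e^{-cu}.\tag{6}$$

The function $\Phi(u)=cu+k^2/(2u^2)$ is minimal at $u_k=(k^2/c)^{1/3}$, with $\Phi(u_k)=\frac32cu_k=\frac32(ck)^{2/3}$.

In (4), the terms with $\sqrt n\le u_k/2$ total $O(e^{-2cu_k})$ by (5). Those with $\sqrt n\ge2u_k$ total $O(u_k^{2\beta}e^{-2cu_k})$ by the tail assumption. Both are negligible.

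Cover the other terms by the windows in (6) with $u\in h\mathbb Z\cap[u_k/4,2u_k]$. On these windows $n\asymp k^{4/3}$, so $k^4/n^3=O(1)$ and $k^2/(2n)=k^2/(2u^2)+O(1)$. Each window therefore contributes $\asymp u_k^{2\beta-d}e^{-\Phi(u)}$. Since $\Phi''\asymp1/u_k$ on this range, $\Phi(u)-\Phi(u_k)\asymp(u-u_k)^2/u_k$. The sum over windows is $\asymp u_k^{2\beta-d+1/2}e^{-\Phi(u_k)}$, as claimed.

(ii) The terms with $n\le k^{4/3}$ total $O(e^{-k^{2/3}/2})$. For the others, the weight of $K_n$ in (4) is $\asymp n^{-d/2}e^{-k^2/(2n)}$ when $n\equiv\epsilon$. Those with $2^ik^2\le n<2^{i+1}k^2$ thus contribute
$$\lesssim k^{-d-2\alpha}\,2^{-i(\alpha+d/2)}\exp(-2^{-i-2}),$$
which is summable over $i\in\mathbb Z$. For the lower bound, keep only $k^2\le n<Hk^2$. For a large constant $H$, the coefficients of parity $\epsilon$ in this range sum to $\gtrsim k^{-2\alpha}$.

(iii) The generating function of the walk is

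$$\sum_n\pi_{n,k}z^n=\frac1{\sqrt{1-z^2}}\Big(\frac{1-\sqrt{1-z^2}}z\Big)^k.$$

At $z=1/\rho$ it is a constant multiple of $(\rho+\sqrt{\rho^2-1})^{-k}$. The factorization shows that the weights $\pi_{n,k}\rho^{-n}$, once normalized, are the law of a sum $V=V_0+V_1+\dots+V_k$ of independent nonnegative integers. Here $V_1,\dots,V_k\ge1$ share one law, and the laws of the summands have all moments and do not depend on $k$.

Thus $V\ge k$, and Minkowski's inequality gives $\mathbb EV^r\lesssim k^r$ for each $r\ge1$. With Jensen's inequality, $\mathbb EV^\gamma\asymp k^\gamma$ for each real $\gamma$. Take $\gamma=\beta-(d-1)/2$ in (4). ∎

## B Products with a Random Number of Factors

Let $X,X_1,X_2,\dots$ be i.i.d. nonnegative integers with mean $\nu\in(0,\infty)$. Let $N$ be an independent nonnegative integer with $\mathbb P(N\ge1)>0$, and put $S=X_1+\dots+X_N$.

**Lemma 2.** *(i) Let $w=w_{\beta,c}$. If $\mathbb P(X\ge x)+\mathbb P(\nu N\ge x)\lesssim w(x)$, then $\mathbb P(S\ge x)\lesssim w(x)$. The same holds with $\asymp$ in both places.*

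*(ii) Let $\alpha>1$, $\alpha'\in\{\alpha,\alpha-1\}$ and $\mathbb P(X\ge x)\lesssim x^{-\alpha}$. If $\mathbb P(N\ge x)\lesssim x^{-\alpha'}$, then $\mathbb P(S\ge x)\lesssim x^{-\alpha'}$. The same holds with $\asymp$ in the last two places.*

*Proof of (i).* Put $Y_i=X_i-\nu$ and $U_j=Y_1+\dots+Y_j$.

**Lower bound.** We have

$$\mathbb P(S\ge x)\ge\mathbb P(N\ge1)\,\mathbb P(X\ge x),\qquad \mathbb P(S\ge x)\ge\mathbb P(\nu N\ge x)\inf_{j\ge1}\mathbb P(U_j\ge0).$$

Each $\mathbb P(U_j\ge0)$ is positive because $U_j$ is centered. These probabilities tend to $1/2$ by the central limit theorem, or all equal 1 if $X$ is constant. So the infimum is positive.

**Preliminaries for the upper bound.** The inequalities $\sqrt x-\sqrt{x-y}\le y/\sqrt x$ and $\sqrt{x+y}\le\sqrt x+\sqrt y/2$, valid for $0\le y\le x$, give

$$w(x-y)\lesssim w(x)\,e^{cy/\sqrt x}\qquad(0\le y\le x/2),\tag{7}$$

$$w(x)w(y)\lesssim w(x+y)(1+u)^\beta e^{-c\sqrt u/2}\qquad(u=\min(x,y)).\tag{8}$$

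We also need, with $C$ independent of $r>0$,

$$\mathbb E\,e^{\lambda\min(Y_1,r)}\le e^{C\lambda^2}\qquad\text{for }0\le\lambda\le\frac{3c}{4\sqrt r}.\tag{9}$$

To prove (9), apply $e^z\le1+z+z^2e^{z_+}/2$ to $z=\lambda\min(Y_1,r)$. We have $\mathbb Ez\le0$, $z^2\le\lambda^2Y_1^2$ and $z_+\le\frac{3c}4\sqrt{(Y_1)_+}$. Finally, $\mathbb E[Y_1^2\exp(\frac{3c}4\sqrt{(Y_1)_+})]<\infty$ by the tail assumption.

**Large deviations.** We claim that for $j,y\ge1$,

$$\mathbb P(U_j\ge y)\lesssim j^2\,w(y)\,e^{Cj/y}.\tag{10}$$

Take $r=y/2$ and split according to how many of $Y_1,\dots,Y_j$ exceed $r$.

- If none does, Markov's inequality and (9) with $\lambda=3c/(4\sqrt r)$ give the bound $\exp(-\frac{3\sqrt2}4c\sqrt y+Cj/y)$. This suffices because $3\sqrt2/4>1$.
- If at least two do, the probability is $\lesssim j^2w(y/2)^2\lesssim j^2w(y)$.
- If exactly one does, we may assume it is $Y_j$ at the cost of a factor $j$. Put $V=\sum_{i<j}\min(Y_i,r)$. On the event in question, $Y_j\ge y-\min(V_+,y/2)$. By independence and (7), this has probability $\lesssim w(y)(1+\mathbb Ee^{cV/\sqrt y})$. Since $c/\sqrt y\le3c/(4\sqrt r)$, (9) bounds it by a multiple of $w(y)e^{Cj/y}$.

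**Moderate deviations.** Let $x$ be large, $j\le x/\nu$ and $0\le y\le x^{3/4}$. Truncating at $r=x/16$ and using (9) with $\lambda=2c/\sqrt x$ gives

$$\mathbb P(U_j\ge y)\lesssim j\,w(x/16)+e^{-\lambda y+C\lambda^2j}\lesssim e^{-2cy/\sqrt x}.\tag{11}$$

The last step uses $\lambda^2j=O(1)$ and $x\,w(x/16)\lesssim e^{-2cx^{1/4}}$.

**Summation.** It suffices to consider large $x$. With $y_j=x-\nu j$,
$$\mathbb P(S\ge x)=\sum_{j\ge1}\mathbb P(N=j)\,\mathbb P(U_j\ge y_j).$$
The terms with $y_j\le0$ total at most $\mathbb P(\nu N\ge x)\lesssim w(x)$.

Group the terms with $0<y_j\le x^{3/4}$ into blocks $i\sqrt x<y_j\le(i+1)\sqrt x$, where $0\le i\le x^{1/4}$. By (11) and (7), block $i$ contributes

$$\lesssim e^{-2ci}\,\mathbb P\big(\nu N\ge x-(i+1)\sqrt x\big)\lesssim e^{-ci}w(x),$$

and these bounds sum to $O(w(x))$.

For $y_j>x^{3/4}$, let $u_j=\min(\nu j,y_j)$. Either $j=u_j/\nu$ or $j\le x/\nu\le u_j^{4/3}/\nu$. Hence $j\lesssim(1+u_j)^{4/3}$ and $j/y_j\lesssim(1+u_j)^{1/3}$. By $\mathbb P(N=j)\lesssim w(\nu j)$, (10) and (8), term $j$ is

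$$\lesssim w(x)\,(1+u_j)^{\beta+8/3}\exp\Big(-\frac c2\sqrt{u_j}+C(1+u_j)^{1/3}\Big).$$

Any interval of length $\nu$ contains $u_j$ for at most four indices $j$. So these terms also sum to $O(w(x))$.

*Proof of (ii).* Fix $r>\alpha$. If $S\ge x$, then $\sum_{i\le N}\min(X_i,x)\ge x$. Rosenthal's inequality for nonnegative variables gives

$$\mathbb E\Big(\sum_{i\le j}\min(X_i,x)\Big)^r\lesssim j\,\mathbb E\min(X,x)^r+(j\nu)^r\lesssim jx^{r-\alpha}+j^r.$$

By Markov's inequality,

$$\mathbb P(S\ge x)\lesssim\mathbb P(N\ge x)+x^{-\alpha}\,\mathbb E[N;N<x]+x^{-r}\,\mathbb E[N^r;N<x].$$

The first expectation is bounded if $\alpha'=\alpha$, and is at most $x$ if $\alpha'=\alpha-1$. The second is $O(x^{r-\alpha'})$. This proves the upper bound.

For the lower bound, $\mathbb P(S\ge x)\ge\mathbb P(\nu N\ge2x)\inf_j\mathbb P(U_j\ge-\nu j/2)$. The infimum is positive by the law of large numbers. ∎

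Applying part (i) with $N=2$ to the degree of $K+M$ gives a rule for two factors, since $(K+M)^2$ dominates $KM$ coefficientwise:

$$T_K,\,T_M\lesssim w_{\beta,c}\quad\Longrightarrow\quad M(1)\,T_K\le T_{KM}\lesssim w_{\beta,c}.\tag{12}$$

The rule also holds with $x^{-\alpha}$, $\alpha>0$, in place of $w_{\beta,c}$, because $T_{KM}(x)\le M(1)T_K(x/2)+K(1)T_M(x/2)$.

## C Proof of Theorem 1: Activations with Poles

Individual Hermite coefficients can oscillate or vanish. The next lemma, proved in Appendix C.1, shows that their tails are nevertheless regular.

**Lemma 3.** *Let $f$ be real and of polynomial growth, and suppose its distributional derivative $f^{(r)}$, $r\ge1$, is a finite signed measure. Assume that as $\xi\to+\infty$,*

$$\psi(\xi):=\frac1{2\pi}\int e^{-i\xi x}f^{(r)}(dx)=\xi^{p-1}e^{-\omega\xi}\Big(\sum_{j=1}^JA_je^{-ix_j\xi}+o(1)\Big),$$

*where the $x_j$ are distinct reals and the $A_j$ are not all zero. Then, for each $q>0$ and for $x\ge1$,*

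$$\sum_{n\ge x}\alpha_n(f)^2\asymp\begin{cases}x^{p-r-1}e^{-2\omega\sqrt{x/q}}&\text{if }\omega>0,\\ x^{1/2-r}&\text{if }\omega=0\text{ and }p=1.\end{cases}$$

Set $\beta=p-3$ and $W_{\gamma,G}=w_{\gamma,\,2\omega/\sqrt G}$. For fixed $\nu>0$,

$$W_{\gamma,G}(x/\nu)\asymp W_{\gamma,\nu G}(x),\qquad W_{\gamma,G}+W_{\gamma,G'}\asymp W_{\gamma,\max(G,G')}.\tag{13}$$

**Step 1: one layer.** Take $f=\varphi$ and $r=2$. For $\xi>0$, move the contour defining $\psi$ to $\operatorname{Im}z=-\omega'$. The new integral is $O(e^{-\omega'\xi})$. Finitely many poles are crossed. A pole $x_j-i\omega$ of order $p_j$ contributes $e^{-\omega\xi-ix_j\xi}$ times a polynomial in $\xi$ of degree exactly $p_j-1$. So Lemma 3 applies, and by (3) the series $D_q(qt)$ has tail $\asymp W_{\beta,q}$.

Put $\tilde F_\ell(t)=F_\ell(q_{\ell-1}t)$. Then

$$T_{\tilde F_\ell}\asymp W_{\beta,q_{\ell-1}},\qquad T_{\tilde F_\ell'}\lesssim W_{\beta+1,q_{\ell-1}}.\tag{14}$$

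The first estimate follows from (12). The second follows from the first and the identity $\sum_{n\ge x}nK_n=xT_K(x)+\int_x^\infty T_K$.

**Step 2: the NNGP kernel.** We show by induction that

$$T_{\Sigma_\ell}\asymp W_{\beta,G_\ell}\qquad(\ell\ge1).\tag{15}$$

Let $X$ and $N$ be the degrees of $\Sigma_{\ell-1}$ and $\tilde F_\ell$. The mean of $X$ is $\nu=g_{\ell-1}/q_{\ell-1}$. By (13) and (14), $\mathbb P(\nu N\ge x)\asymp W_{\beta,g_{\ell-1}}(x)$.

If $\ell=1$, then $X$ is bounded. Otherwise its tail is $\asymp W_{\beta,G_{\ell-1}}$. In both cases,
$$\mathbb P(X\ge x)+\mathbb P(\nu N\ge x)\asymp W_{\beta,G_\ell}(x),$$
and Lemma 2(i) gives (15).

**Step 3: both parities.** Let $H_0(t)=q_0t$ and $H_\ell=F_\ell(H_{\ell-1})$, and put $\theta=v/q_0\in(0,1)$. Then
$$\Sigma_\ell(t)=H_\ell(1-\theta+\theta t),\qquad H_\ell(1)=q_\ell,\qquad H_\ell'(1)=g_\ell/\theta.$$
The induction of Step 2, applied to $H_\ell$, gives $T_{H_L}\asymp W_{\beta,G_L/\theta}$. So the degree $M$ of $H_L$ satisfies $\mathbb P(\theta M\ge x)\asymp W_{\beta,G_L}(x)$.

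The degree of $\Sigma_L$ has the law of $\mathrm{Bin}(M,\theta)$. For either parity $\epsilon$,

$$\mathbb P\big(\mathrm{Bin}(n,\theta)\ge\theta n,\ \mathrm{Bin}(n,\theta)\equiv\epsilon\big)\to\tfrac14\qquad(n\to\infty).$$

Indeed, the sum over the two parities tends to $1/2$. Their difference is an alternating sum of a unimodal sequence whose maximum is $O(n^{-1/2})$, so it tends to zero. Hence $T^\epsilon_{\Sigma_L}(x)\gtrsim\mathbb P(\theta M\ge x)$. With (15), this gives $T^\epsilon_{\Sigma_L}\asymp W_{\beta,G_L}$.

In the setting of Remark 2 all degrees are odd, and this step is not needed.

**Step 4: the NTK.** Apply Lemma 2(i) with $X$ the degree of $\Sigma_{\ell-1}$ and $N$ the degree of $\tilde F_\ell'$. By (13)–(15), the tail of $F_\ell'(\Sigma_{\ell-1})$ is $\lesssim W_{\beta+1,G_\ell}$. Induction in (1), using (12), now gives $T_{\Theta_L}\lesssim W_{\beta+1,G_L}$.

Conversely, $\Theta_\ell$ dominates $t\Sigma_\ell'(t)$ coefficientwise. This is clear for $\ell=0$. It passes from $\ell-1$ to $\ell$ by (1), since $t\Sigma_\ell'=t\Sigma_{\ell-1}'F_\ell'(\Sigma_{\ell-1})$. Therefore $T^\epsilon_{\Theta_L}(x)\ge x\,T^\epsilon_{\Sigma_L}(x)$, and $T^\epsilon_{\Theta_L}\asymp W_{\beta+1,G_L}$ for both parities.

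**Step 5: eigenvalues.** All the parity tails are positive, so all eigenvalues are positive. Apply Lemma 1(i) with $c=2\omega/\sqrt{G_L}$, using the exponent $p-3$ for $\Sigma_L$ and $p-2$ for $\Theta_L$. This gives the stated rates. ∎

### C.1 Proof of Lemma 3

Let $n\ge r$. Integrate by parts $r$ times in (3), then use Parseval's formula and the identity $\mathbb E[e^{i\eta Z}\mathrm{He}_j(Z)]=(i\eta)^je^{-\eta^2/2}$. Since $\psi(-\xi)=\overline{\psi(\xi)}$, we obtain

$$\alpha_n=2q^{(r-1)/2}\operatorname{Re}(i^{n-r}B_n),\qquad B_n=\frac1{\sqrt{n!}}\int_0^\infty\psi(\eta/\sqrt q)\,\eta^{n-r}e^{-\eta^2/2}\,d\eta.$$

Write $\eta=\sqrt n+y$. By Stirling's formula,

$$\frac{\eta^ne^{-\eta^2/2}}{\sqrt{n!}}=\frac{1+o(1)}{(2\pi n)^{1/4}}E_n(y),\qquad E_n(y)=\Big(1+\frac y{\sqrt n}\Big)^ne^{-\sqrt n\,y-y^2/2}.$$

Here $E_n(y)\le e^{-y^2/2}$, and $E_n(y)\to e^{-y^2}$ pointwise.

On $\eta\le\sqrt n/2$, the function $\psi$ is bounded and $\eta^{n-r}e^{-\eta^2/2}$ is increasing for large $n$. This range contributes $O(e^{-n/8})$ to $B_n$.

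On $\eta\ge\sqrt n/2$, the expansion of $\psi$ holds uniformly, and $(\eta/\sqrt n)^{p-1-r}$ is bounded by a fixed polynomial in $|y|$. Dominated convergence, applied to each term of the expansion, gives

$$B_n=C\,n^{(p-r)/2-3/4}e^{-\omega\sqrt{n/q}}\big(Q(\sqrt n)+o(1)\big)$$

with $C>0$, where

$$Q(u)=\sum_jQ_je^{-ix_ju/\sqrt q},\qquad Q_j=A_j\int_{\mathbb R}e^{-y^2-(\omega+ix_j)y/\sqrt q}\,dy=\sqrt\pi\,A_j\,e^{(\omega+ix_j)^2/(4q)}.$$

The $Q_j$ are not all zero. Since $Q$ is bounded and Lipschitz, $Q(\sqrt{n+1})=Q(\sqrt n)+o(1)$. The identity $(\operatorname{Re}z)^2+(\operatorname{Re}iz)^2=|z|^2$ then yields

$$\alpha_n^2+\alpha_{n+1}^2=C'\,n^{p-r-3/2}e^{-2\omega\sqrt{n/q}}\big(|Q(\sqrt n)|^2+o(1)\big),\qquad C'>0.$$

Because the $x_j$ are distinct, $\int_u^{u+h}|Q|^2=h\sum_j|Q_j|^2+O(1)$ uniformly in $u$ and $h$. Fix $h$ so that this integral is at least 1 for every $u$. Comparison with an integral gives

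$$\sum_{u\le\sqrt n<u+h}|Q(\sqrt n)|^2=2u\int_u^{u+h}|Q|^2+O(1)\asymp u.$$

The window contains $O(u)$ integers, so the $o(1)$ terms are negligible. For large $u$,

$$\sum_{u\le\sqrt n<u+h}(\alpha_n^2+\alpha_{n+1}^2)\asymp u^{2(p-r-1)}e^{-2\omega u/\sqrt q}.$$

Summing over $u=\sqrt x,\ \sqrt x+h,\ \sqrt x+2h,\dots$ proves both cases. ∎

## D Proof of Theorem 2: GELU and Gaussian Activations

**One layer.** Put $A=q+\tau$ and $\Delta=A^2-z^2$. For the Gaussian activation, direct integration gives $D_q(z)=\tau\Delta^{-1/2}$.

For GELU, let $\phi$ be the standard normal density, so that $\varphi''=\phi-\phi''$. The function $(y,y')\mapsto\mathbb E[\phi(U+y)\phi(U'+y')]$ is the centered Gaussian density with variances $A$ and covariance $z$. Applying $(1-\partial_y^2)(1-\partial_{y'}^2)$ at the origin gives

$$D_q''(z)=\mathbb E[\varphi''(U)\varphi''(U')]=\frac1{2\pi}\Big(\Delta^{-1/2}+2A\Delta^{-3/2}+(A^2+2z^2)\Delta^{-5/2}\Big).$$

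Near $A$, this is $(A-z)^{-5/2}$ times a holomorphic function that is positive at $A$, and we may integrate it term by term.

For both activations, it follows that $F_\ell$ is holomorphic off the real rays $|z|\ge A_\ell:=q_{\ell-1}+\tau$. As $z\to A_\ell$ in this slit plane,

$$F_\ell(z)\sim C(A_\ell-z)^{-a/2},\qquad F_\ell'(z)\sim C'(A_\ell-z)^{-a/2-1},\qquad C,C'>0.\tag{16}$$

**Induction on depth.** We claim that for $\ell\ge1$, both $\Sigma_\ell$ and $\Theta_\ell$ are holomorphic on a slit disc $\{|t|<\rho_\ell+\delta\}\setminus[\rho_\ell,\infty)$, and that as $t\to\rho_\ell$ in it,

$$\Sigma_\ell(t)\sim C(\rho_\ell-t)^{-a/2},\qquad \Theta_\ell(t)\sim C'(\rho_\ell-t)^{-a/2-1},\tag{17}$$

with new positive constants.

Set $\rho_0=\infty$. By the induction hypothesis, or directly if $\ell=1$, the function $\Sigma_{\ell-1}$ increases from $q_{\ell-1}$ to $\infty$ on $[1,\rho_{\ell-1})$. So it takes the value $A_\ell$ at a unique point $\rho_\ell\in(1,\rho_{\ell-1})$.

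The constant coefficient of $\Sigma_{\ell-1}$ is at least $\sigma_b^2>0$. Its linear coefficient is $v\prod_{j<\ell}F_j'(\Sigma_{j-1}(0))>0$. The strict triangle inequality therefore gives $|\Sigma_{\ell-1}(t)|<A_\ell$ whenever $|t|\le\rho_\ell$ and $t\ne\rho_\ell$.

On a small disc around $\rho_\ell$, the function $\Sigma_{\ell-1}$ is injective, and it is real and increasing on the real diameter. It maps the points of this disc outside $[\rho_\ell,\infty)$ to points outside $[A_\ell,\infty)$. By compactness, the compositions in (1) are holomorphic on a slit disc as claimed.

Finally, $A_\ell-\Sigma_{\ell-1}(t)\sim\Sigma_{\ell-1}'(\rho_\ell)(\rho_\ell-t)$, and $\Theta_{\ell-1}$ is holomorphic and positive at $\rho_\ell$. Substituting (16) into (1) proves (17).

**Eigenvalues.** The transfer theorem [20, Corollary VI.1] states that if $K$ is holomorphic on such a slit disc and $K(t)\sim C(1-t/\rho)^{-\gamma}$ with $\gamma>0$, then $K_n\sim Cn^{\gamma-1}\rho^{-n}/\Gamma(\gamma)$. The coefficients of $\Sigma_L$ and $\Theta_L$ thus have orders $n^{a/2-1}\rho_L^{-n}$ and $n^{a/2}\rho_L^{-n}$. They are eventually positive, so all eigenvalues are positive. Lemma 1(iii) gives the rates.

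The statements about $\mathcal H_L$ follow because $\rho_L$ is strictly decreasing and $\rho_1=1+\tau/v$. ∎

## E Proof of Theorem 3: Activations with Kinks

Let $A_j$ be the jump of $\varphi^{(s)}$ at the breakpoint $x_j$, and put $f(x)=\sum_jA_j(x-x_j)_+^s/s!$. Then $f^{(s+1)}=\sum_jA_j\delta_{x_j}\ne0$. Lemma 3, with $r=s+1$, $p=1$ and $\omega=0$, gives
$$\sum_{n\ge x}\alpha_n(f)^2\asymp x^{-\alpha},\qquad\alpha=s+\tfrac12.$$

The difference $\varphi-f$ has a locally Lipschitz derivative of order $s$ and a polynomially bounded weak derivative of order $s+1$. Integration by parts and Parseval's identity give $\sum_nn^{s+1}\alpha_n(\varphi-f)^2<\infty$. Hence $\sum_{n\ge x}\alpha_n(\varphi-f)^2=O(x^{-s-1})$. By the triangle inequality in $\ell^2$, the tail of $D_q(qt)$ is $\asymp x^{-\alpha}$.

We now follow Appendix C, using Lemma 2(ii) and the polynomial form of (12).

1. As in Step 1, $T_{\tilde F_\ell}(x)\asymp x^{-\alpha}$ and $T_{\tilde F_\ell'}(x)\lesssim x^{1-\alpha}$. Since $\alpha>1$, all $g_\ell$ are finite.
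2. Lemma 2(ii) with $\alpha'=\alpha$ gives, by induction, $T_{\Sigma_\ell}(x)\asymp T_{H_\ell}(x)\asymp x^{-\alpha}$.
3. The binomial argument of Step 3 gives $T^\epsilon_{\Sigma_L}(x)\asymp x^{-\alpha}$ for both parities.
4. Lemma 2(ii) with $\alpha'=\alpha-1$ bounds the tail of $F_\ell'(\Sigma_{\ell-1})$ by $O(x^{1-\alpha})$. The product rule gives the same bound for $\Theta_L$. Since $\Theta_L$ dominates $t\Sigma_L'$ coefficientwise, $T^\epsilon_{\Theta_L}(x)\asymp x^{1-\alpha}$.

All eigenvalues are therefore positive. Lemma 1(ii) gives $\mu_k(\Sigma_L)\asymp k^{-d-2s-1}$ and $\mu_k(\Theta_L)\asymp k^{-d-2s+1}$. ∎
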